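# Matching the sample-wise oracle via a cross-tested discrepancy principle for Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mika and Szkutnik chose the parameter of a spectral filter in Poisson inverse problems by a discrepancy principle. For Hilbert–Schmidt operators and a source condition of order $\nu$, they obtained the suboptimal rate $n^{-\nu/(\nu+2)}$ in probability. We study a randomized principle in which the residuals of each half of the data are tested in directions computed from the other half. Let the operator be compact and injective, the filter monotone with square-integrable estimators, and the observed intensity bounded by a known constant. Then the $L^2$ error of the selected estimator exceeds the smallest error attainable on the same sample by a quantity of mean square $O((\log n/n)^{\nu/(\nu+1)})$. Non-monotone filters are covered on parameter grids of logarithmic size. For bounded regularizing filters and $\nu$ within the qualification, this is the optimal adaptive remainder in the worst case over operators. If the singular values decay polynomially and the intensity has an unknown bound, such filters attain the a priori rate in risk up to their full qualification, with leading constant one relative to the oracle. Low-pass filters are required there in the non-Hilbert–Schmidt case.

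**MSC2020 subject classifications:** Primary 62G05; secondary 65J20, 62G20.

**Keywords and phrases:** Poisson inverse problems, discrepancy principle, oracle inequality, adaptive estimation.

## 1. Introduction

Suppose that one observes a Poisson process $\Pi_{ng}$ on $(\mathcal Y,\mu_Y)$ with intensity $ng$, where $n$ is known and $g$ is non-negative and integrable. The function $f$ to be recovered is linked to $g$ by
$$g=\mathcal Kf, \tag{1}$$
where $\mathcal K:L^2(\mu_X)\to L^2(\mu_Y)$ is known, compact and injective, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Spectral filters produce a family of estimators $\hat f_\alpha$, and the parameter $\alpha$ has to be chosen from the data. Smoothness is measured by the source condition
$$f\in\mathcal F_{\nu,\rho}:=\{(\mathcal K^*\mathcal K)^{\nu/2}s:\|s\|\le\rho\}. \tag{2}$$

For $\sigma_i\asymp i^{-b}$ and bounded $g$, Mika and Szkutnik [18, Theorem 1] showed that an a priori choice of $\alpha$, depending on $\nu$, gives a risk of order
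$$r_n:=n^{-2b\nu/(2b\nu+2b+1)}.$$
Their main result [18, Theorem 3] concerns a discrepancy principle for the pre-conditioned equation. It requires a Hilbert–Schmidt operator, a finite noise level, and a bounded, left-continuous regularizing filter of qualification $\nu_0>2$. It gives consistency in probability and, if $\nu\le\nu_0-2$, a squared error of order $\mathcal O_P(n^{-\nu/(\nu+2)})$. This is slower than $r_n$, and an example in [18] shows that the risk of that rule may diverge. The simulations in [18] use a more demanding benchmark, for which no theory is given there: the smallest error $\inf_\alpha\|\hat f_\alpha-f\|$ attainable on the sample at hand. We call it the sample-wise oracle.

Adaptive rates for Poisson data have been obtained by Lepski-type methods and by model selection [3, 8, 12]. A weighted version of the principle of [18], aimed at optimal rates, is the subject of [21]. We have not been able to consult that text, and we claim no priority for rate adaptivity as such. Rate-optimal modifications of the discrepancy principle are also known for repeated measurements [9] and for kernel regression [19]. Jahn [10] compares such a rule with the sample-wise oracle. His bound holds in probability, with a constant larger than one, for the truncated SVD under white noise and polynomial ill-posedness.

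Sharper results exist for Gaussian noise; see [16] for a recent account. Cavalier, Golubev, Picard and Tsybakov [2] and Golubev [6] prove asymptotically exact inequalities relative to the best risk, or the best penalized risk. As pointed out in [6], the penalty for ordinary Tikhonov regularization grows with the dimension of the problem. In direct Gaussian models, leading constant one was obtained by Kneip [11] for ordered smoothers and by Goldenshluger [5] for finitely many fixed candidates.

In this article we prove an inequality with leading constant one, relative to the sample-wise oracle, for Poisson inverse problems. Suppose that $g$ has a known bound, the filter is monotone, the estimators belong to $L^2$, and (2) holds. Then our choice $\hat\alpha$ from any countable parameter set that includes the zero estimator satisfies
$$\mathbb E\Big(\|\hat f_{\hat\alpha}-f\|-\inf_\alpha\|\hat f_\alpha-f\|\Big)^2=O\big((\log n/n)^{\nu/(\nu+1)}\big). \tag{3}$$
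Nothing is assumed about the decay of the singular values, the size of the singular functions or the qualification. The remainder is $o(r_n)$ for every $b>0$. We also prove a matching adaptive lower bound for a suitable operator, and we treat unbounded $g$ under the noise assumption of [18]. We are not aware of an inequality of the form (3) for general compact operators even under Gaussian noise. For an individual $f$, however, the Gaussian remainders in [2, 6] can be smaller than ours.

Several ingredients are borrowed. Minimizing a norm under a discrepancy constraint is the classical residual method [7]. Testing along normalized differences of candidates follows [5], where it is traced to Devroye and Lugosi. Directional median-of-means constraints appear in [17], and median-of-means selection in [13]. Exchanging two half-samples goes back at least to [20], and selection by comparison with a pilot estimator is used in [14]. Our main technical step is Lemma 3. It shows, from second moments alone, that the bias and the noises of the two half-samples cannot substantially cancel for any value of $\alpha$.

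## 2. The cross-tested discrepancy principle

Let $\mathcal Kv_i=\sigma_iu_i$ be the singular value decomposition. After rescaling $\mathcal K$ and $f$, we may and do assume that $\sigma_1\le1$. We identify $L^2(\mu_X)$ with $\ell^2$ through the basis $(v_i)$ and multiply sequences coordinatewise. The candidates are
$$\hat f_\alpha=h_\alpha z,\qquad z_i:=\frac1{n\sigma_i}\int u_i\,\mathrm d\Pi_{ng},\qquad\alpha\in\mathcal A, \tag{4}$$
with deterministic sequences $h_\alpha$. The set $\mathcal A\subset(0,\infty]$ is deterministic and countable, has a fixed enumeration, and may depend on $n$. It always contains $\infty$, with $h_\infty:=0$.

For $m\ge1$, let $Q_m$ be the coordinate projection onto the finite-dimensional space
$$V_m:=\operatorname{Span}\{v_i:2^{-m}<\sigma_i\le2^{1-m}\}.$$
Put $P_m:=Q_1+\dots+Q_m$ and $m_n:=\lceil\log_2n\rceil$.

The difference between the squared errors of two candidates depends on $f$ only through $\langle\hat f_\alpha-\hat f_{\alpha'},f\rangle$. A substitute for $f$ therefore needs to be accurate only in these directions. They depend on the data, but by linearity each is the mean of two vectors that depend on one half of the data each.

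The procedure has three parameters: $\theta\in[0,1]$, $M\ge1$ and an odd integer $J$. The *standard value* of $J$ is the smallest odd integer not below $16\log n$.

**Step 1: splitting.** Give each observed point an independent, uniformly distributed label $(p,j)\in\{1,2\}\times\{1,\dots,J\}$. This produces independent Poisson processes $\Pi^{p,j}$ with intensity $ng/(2J)$ [15, Chapter 5]. Put
$$z_i^{p,j}:=\frac{2J}{n\sigma_i}\int u_i\,\mathrm d\Pi^{p,j},\qquad z^p:=\frac1J\sum_{j=1}^Jz^{p,j},$$
so that $z=(z^1+z^2)/2$.

**Step 2: test directions.** For $m\le m_n$ and $p=1,2$, consider the vectors $Q_mh_\alpha z^p$, $\alpha\in\mathcal A$. If $\#\mathcal A\le16\log n$, let $\mathcal N_m^p$ consist of all of them. Otherwise, for each integer $0\le l<n^6$, put into $\mathcal N_m^p$ the first of these vectors $x$, if any, with $\lfloor n^4\|x\|^2\rfloor=l$. Set
$$\mathcal T_m^p:=\{(x-y)/\|x-y\|:\ x,y\in\mathcal N_m^p,\ x\ne y\}.$$

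**Step 3: discrepancy.** For a finitely supported $e$, let $\phi_e:=\sum_i\sigma_i^{-1}e_iu_i$. For $e,w\in V_m$,
$$\langle e,w-z^{p,j}\rangle=\int\phi_e\,\mathcal Kw\,\mathrm d\mu_Y-\frac{2J}n\int\phi_e\,\mathrm d\Pi^{p,j}$$
is the residual of $w$ in equation (1), tested against $\phi_e$. Define
$$D_m(w):=\max_{p=1,2}\ \max_{e\in\mathcal T_m^p}\Big|\operatorname*{med}_{1\le j\le J}\langle e,w-z^{3-p,j}\rangle\Big|, \tag{5}$$
with $\max\emptyset:=0$. This is a maximum of finitely many absolute values of affine functions of $w$, so it is convex and continuous. The tolerances are
$$t_m:=8\cdot2^{(1+\theta)m}\sqrt{MJ/n},\qquad\tilde t_m:=\max\Big\{t_m,\ \min_{w\in V_m,\ \|w\|\le\sqrt n}D_m(w)\Big\}.$$
The pilot estimator is
$$\tilde f:=\sum_{m\le m_n}\tilde f_m,\qquad\tilde f_m:=\operatorname*{argmin}\{\|w\|:w\in V_m,\ D_m(w)\le\tilde t_m\}. \tag{6}$$

**Step 4: selection.** Let $\hat\alpha$ be the first element of $\mathcal A$ with
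$$\|\hat f_{\hat\alpha}-\tilde f\|^2\le\inf_{\alpha\in\mathcal A}\|\hat f_\alpha-\tilde f\|^2+1/n. \tag{7}$$

The final estimator $\hat f_{\hat\alpha}$ is thus one of the full-sample estimators (4). Expectations below include the random labels.

## 3. Filter-induced estimators and a priori bounds

DEFINITION 1. *A filter is a family of functions $F_\alpha:(0,\sigma_1^2]\to\mathbb R$, $\alpha>0$, with $|\lambda F_\alpha(\lambda)|\le C_R$. It is a bounded regularizing filter if, moreover, $|F_\alpha|\le C_F/\alpha$ and $F_\alpha(\lambda)\to1/\lambda$ as $\alpha\to0$. It has qualification $\nu_0$ if, for every finite $\nu\in(0,\nu_0]$,*
$$\sup_\lambda\lambda^{\nu/2}|1-\lambda F_\alpha(\lambda)|\le C_\nu\alpha^{\nu/2}.$$
*It is low-pass if $F_\alpha(\lambda)=0$ for $\lambda<\alpha$.*

DEFINITION 2. *A filter is monotone if $\lambda F_\alpha(\lambda)$ lies in $[0,1]$, is non-decreasing in $\lambda$ and is non-increasing in $\alpha$.*

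From now on $h_{\alpha,i}=\sigma_i^2F_\alpha(\sigma_i^2)$, so that (4) is the estimator studied in [18]. The truncated SVD, the Landweber iteration, and ordinary and iterated Tikhonov regularization are all monotone.

**Assumption 1:** $\int\phi^2g\,\mathrm d\mu_Y\le M\sigma_k^{-2\theta}\|\phi\|^2$ for all $k$ and all $\phi\in\operatorname{Span}(u_1,\dots,u_k)$.

This holds with $\theta=0$ if $\|g\|_\infty\le M$. By the Cauchy–Schwarz inequality, it holds with $\theta=1$ if
$$\gamma_g^2:=\sum_i\sigma_i^2\int u_i^2g\,\mathrm d\mu_Y\le M.$$
For a Hilbert–Schmidt kernel $K$ one has $\gamma_g^2=\iint K^2g\,\mathrm d\mu_X\mathrm d\mu_Y$, so $\gamma_g<\infty$ is the noise assumption of [18, Theorem 3].

**Assumption 2:** For each $\alpha\in\mathcal A$, $\hat f_\alpha\in L^2(\mu_X)$ almost surely. In addition, either (a) the filter is monotone, or (b) $\#\mathcal A\le16\log n$.

For $n\ge2$, condition (b) is met by the dyadic grid
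$$\mathcal G_n:=\{\infty\}\cup\{2^{-l}:0\le l\le m_n\}.$$
Under (a), $\mathcal A$ may contain all positive rationals. If the filter is also left-continuous in $\alpha$, dominated convergence then shows that the infimum of the error over $\mathcal A$ equals its infimum over all $\alpha\in(0,\infty]$.

We need two standard a priori bounds for bounded regularizing filters (cf. [18, Section 7.1]). By Campbell's theorem,
$$\mathbb E\|\hat f_\alpha-f\|^2=\|(1-h_\alpha)f\|^2+\frac1n\sum_i\sigma_i^2F_\alpha^2(\sigma_i^2)\int u_i^2g\,\mathrm d\mu_Y. \tag{8}$$
The first term tends to zero with $\alpha$. It is at most $C_\nu^2\rho^2\alpha^\nu$ under (2) with $\nu\le\nu_0$. If $\gamma_g<\infty$, then
$$\mathbb E\|\hat f_\alpha-f\|^2\le\|(1-h_\alpha)f\|^2+C_F^2\gamma_g^2/(n\alpha^2). \tag{9}$$

Let $\mathcal F_{\nu,\rho}(B)$ be the set of $f\in\mathcal F_{\nu,\rho}$ for which $\mathcal Kf$ is integrable and $0\le\mathcal Kf\le B$. Suppose that $\sigma_i\asymp i^{-b}$, and that the filter is low-pass if $b\le1/2$. Splitting the sum in (8) at $\sigma_i^2=\alpha$ gives, uniformly on $\mathcal F_{\nu,\rho}(B)$ with $\nu\le\nu_0$,
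$$\mathbb E\|\hat f_\alpha-f\|^2\le C\big(\alpha^\nu+n^{-1}\alpha^{-1-1/(2b)}\big). \tag{10}$$

## 4. Oracle inequality and rates of convergence

Write
$$L_\alpha:=\|\hat f_\alpha-f\|,\qquad L_*:=\inf_{\alpha\in\mathcal A}L_\alpha.$$

### 4.1. Upper bounds

THEOREM 1. *Let $\mathcal K$ be compact and injective with $\|\mathcal K\|\le1$, and let $n\ge2$ and $\|f\|^2\le n$. Suppose that Assumptions 1 and 2 hold. Compute $\hat\alpha$ with the $\theta$ and $M$ of Assumption 1 and the standard $J$. Then*
$$\mathbb E(L_{\hat\alpha}-L_*)^2\le C\omega_n^2,\qquad\omega_n^2:=\inf_{m\ge1}\Big\{\|f-P_mf\|^2+4^{(1+\theta)m}\,\frac{M\log n}n\Big\}. \tag{11}$$
*The constant $C$ is absolute under (a) and depends only on $C_R$ under (b). If $f\in\mathcal F_{\nu,\rho}$, with any $\nu>0$, then*
$$\omega_n^2\le32\max\Big\{\rho^{\frac{2(1+\theta)}{\nu+1+\theta}}\Big(\frac{M\log n}n\Big)^{\frac\nu{\nu+1+\theta}},\ \frac{M\log n}n\Big\}. \tag{12}$$

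For $\theta=0$ this gives (3). The bound on $\omega_n$ is then of order $\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$ with $\delta^2=M\log n/n$. This is the classical optimal error under *deterministic* noise of norm $\delta$ [4]. The accumulation of noise over many coordinates, which makes statistical rates slower, affects the oracle error but not the cost of selection.

No bound on $g$ or $\gamma_g$ needs to be known in the next result.

THEOREM 2. *Consider a bounded regularizing filter with qualification $\nu_0$, a finite $\nu\in(0,\nu_0]$, and $\mathcal A=\mathcal G_n$. In (i) and (ii), use $M=\log n$ and the standard $J$. In these two parts, if the filter is monotone, $\mathcal A$ may be any countable set containing $\mathcal G_n$.*

*(i) Let $\sigma_i\asymp i^{-b}$ with $b>0$, let the filter be low-pass if $b\le1/2$, and take $\theta=0$. For all $\rho,B>0$, uniformly over $\mathcal F_{\nu,\rho}(B)$,*
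$$\mathbb E\|\hat f_{\hat\alpha}-f\|^2=\mathbb E\inf_{\alpha\in\mathcal A}\|\hat f_\alpha-f\|^2+o(r_n)=O(r_n).$$

*(ii) Let $\gamma_g<\infty$ and take $\theta=1$. Then $\mathbb E\|\hat f_{\hat\alpha}-f\|^2\to0$. If $f\in\mathcal F_{\nu,\rho}$, this risk is $O((\log^2n/n)^{\nu/(\nu+2)})$.*

*(iii) Let $\gamma_g<\infty$ and take $\theta=M=J=1$. Then $\hat f_{\hat\alpha}\to f$ in probability. If $f\in\mathcal F_{\nu,\rho}$, then $\|\hat f_{\hat\alpha}-f\|^2=\mathcal O_P(n^{-\nu/(\nu+2)})$.*

Part (i) needs no assumption beyond those of the a priori result in [18]. Whenever $r_n$ is the minimax rate on the class, it shows that the maximal risk is at most $1+o(1)$ times that of the best a priori choice from $\mathcal A$.

Part (ii) applies to the counterexample in [18, Section 4.1], where the risk of the original principle diverges. Part (iii) recovers both conclusions of [18, Theorem 3] for the new rule. It needs neither left-continuity nor $\nu_0>2$, and it allows $\nu\le\nu_0$ instead of $\nu\le\nu_0-2$.

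### 4.2. Optimality of the remainder

For an arbitrary, possibly randomized, estimator $\bar f_n$ and a fixed $\rho>0$, put
$$\mathcal E_n(\nu):=\sup_{f\in\mathcal F_{\nu,\rho}(1)}\mathbb E\big(\|\bar f_n-f\|-L_*\big)_+^2.$$

THEOREM 3. *Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be positive and tend to zero, with $\inf_i\sigma_{i+1}/\sigma_i>0$. There is an injective integral operator with a non-negative kernel and these singular values for which the following holds. Take any bounded regularizing filter of qualification $\nu_0$, any countable $\mathcal A\supset\mathcal G_n$, any finite $\nu\in(0,\nu_0]$ and any sequence $(\bar f_n)$.*

*(i) $\liminf_n n^{\nu/(\nu+1)}\mathcal E_n(\nu)>0$.*

*(ii) If $\mathcal E_n(\nu')=O(n^{-\kappa})$ for some $\nu'>\nu$ and $\kappa>\nu/(\nu+1)$, then*
$$\liminf_n\,(n/\log n)^{\nu/(\nu+1)}\mathcal E_n(\nu)>0.$$

For this operator, the exponent in (3) cannot be improved even if $\nu$ is known. Moreover, a procedure that satisfies (3) for some $\nu'>\nu$ must pay the full logarithmic factor at $\nu$. Both polynomial and exponential singular values are allowed.

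## 5. The Spektor–Lord–Willis problem

The simulations in [18] use the operator $(\mathcal Kf)(y)=2\int_y^1f(x)\,x\,\mathrm dx$ on $L^2([0,1],x\,\mathrm dx)$. The substitution $t=x^2$ turns it into the integration operator, so $b=1$. Also $\|\mathcal Kf\|_\infty\le\sqrt2\|f\|$, so the intensity is automatically bounded.

Take $\nu=2$. Theorem 3 of [18] gives $n^{-1/2}$ in probability and requires qualification at least 4. Theorem 2(i) gives a risk of order $n^{-4/7}$, already for ordinary Tikhonov regularization. By Theorem 1, the excess over the sample-wise oracle has mean square $O(n^{-2/3})$, up to a logarithmic factor.

## 6. Summary and conclusions

Under Assumptions 1 and 2, the cross-tested principle matches the sample-wise oracle up to the additive remainder (11). For bounded intensities, this remainder is adaptively optimal in the sense of Theorem 3.

The proof of Theorem 1 uses the model only through the representation of $z$ as a mean of $2J$ independent sequences satisfying (13) below. Gaussian white noise of level $n^{-1/2}$ can be split in this way by auxiliary randomization. The theorem therefore holds there too, with $\theta=0$ and $M=1$.

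There are some limitations. The rule needs the singular system and a convex program in each block, so it is not an early stopping rule and costs more than that of [18]. Its constants were chosen for the proofs, and it has not been tested numerically. The three parts of Theorem 2 use different tunings. Finally, the lower bound concerns a constructed operator, and smaller remainders may be possible for specific ones.

## 7. Proofs

Put
$$s_m:=2^{(1+\theta)m}\sqrt{M/n},\quad\beta_k:=\|f-P_kf\|,\quad d_m:=D_m(Q_mf),\quad\zeta^p:=(z^p-f)/2,$$
and $\mathcal R:=L_{\hat\alpha}-L_*$. Then $t_m^2=64Js_m^2$ and $z=f+\zeta^1+\zeta^2$.

For $e\in\operatorname{Im}P_m$ we have $\|\phi_e\|\le2^m\|e\|$. Campbell's theorem and Assumption 1 therefore give
$$\mathbb E\langle e,z^{p,j}\rangle=\langle e,f\rangle,\qquad\operatorname{Var}\langle e,z^{p,j}\rangle=\frac{2J}n\int\phi_e^2g\,\mathrm d\mu_Y\le2Js_m^2\|e\|^2. \tag{13}$$
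In particular, $\mathbb E\langle e,\zeta^p\rangle^2\le s_m^2\|e\|^2$.

Call a set $\mathcal C\subset\mathbb R^d$ *ordered* if
$$\|c-c'\|^2\le\big|\|c\|^2-\|c'\|^2\big|\quad\text{for all }c,c'\in\mathcal C.$$
For a monotone filter and any $x\in\mathbb R^d$, the sets $\{h_\alpha x\}_\alpha$ and $\{(1-h_\alpha)x\}_\alpha$ are ordered, because $(a-a')^2\le a^2-a'^2$ for $a\ge a'\ge0$. This property also underlies the Gaussian theory in [11, 6].

In the first two lemmas, $\epsilon:=1/32$, $\mathcal H$ is the set of non-increasing vectors in $[0,1]^d$, and $\zeta$ is a random vector with $\mathbb E\langle x,\zeta\rangle^2\le s^2\|x\|^2$ for all $x\in\mathbb R^d$. The constants are absolute.

LEMMA 1. *For each unit vector $c\in\mathbb R^d$ there is a random variable $W\ge0$ with $\mathbb EW^2\le Cs^2$ such that*
$$|\langle c,h\zeta\rangle|\le\epsilon\|h\zeta\|+W\quad\text{for all }h\in\mathcal H.$$

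*Proof.* Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $c_i^2$. On each non-empty $I_i$ set $H:=h_i$ and $X:=\zeta_i/c_i$. Then $H$ is non-increasing, $\int HX=\langle c,h\zeta\rangle$ and $\|HX\|_{L^2}\le\|h\zeta\|$. For a deterministic interval $E$,
$$\mathbb E\Big(\int_EX\Big)^2\le s^2\sum_{c_i\ne0}\frac{|E\cap I_i|^2}{c_i^2}\le s^2|E|.$$

Let $q:=1-\epsilon/2$. For $l\ge1$, let $\mathcal P_l$ be the partition of $[0,1)$ into $N_l:=\lceil6l^2/\epsilon^2\rceil$ equal intervals. Define
$$W:=\sum_{l\ge1}q^l\sum_{E\in\mathcal P_l}\Big|\int_EX\Big|.$$
This variable does not depend on $h$. By Minkowski's inequality, $(\mathbb EW^2)^{1/2}\le s\sum_lq^l\sqrt{N_l}\le Cs$.

The set $E_l:=\{q^l<H\le q^{l-1}\}$ is an interval. Let $E_l'$ be the union of the cells of $\mathcal P_l$ contained in it, so that $|E_l\setminus E_l'|\le2/N_l$. The function $H':=\sum_lq^l1_{E_l'}$ satisfies $|\int H'X|\le W$.

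We can write $H-H'=\chi H$, where $0\le\chi\le\epsilon/2$ on $\bigcup_lE_l'$, $\chi=1$ on $\bigcup_l(E_l\setminus E_l')$, and $\chi=0$ on $\{H=0\}$. Hence
$$\|\chi\|_{L^2}^2\le\frac{\epsilon^2}4+\sum_l\frac2{N_l}\le\epsilon^2\Big(\frac14+\frac{\pi^2}{18}\Big)<\epsilon^2.$$
The Cauchy–Schwarz inequality now gives $|\int(H-H')X|\le\epsilon\|h\zeta\|$. $\square$

LEMMA 2. *For a countable, deterministic, ordered set $\mathcal C$, define $Z_0\ge0$ by*
$$Z_0^2:=\sup_{c\in\mathcal C,\,h\in\mathcal H}\Big(|\langle c,h\zeta\rangle|-\tfrac18\|c\|^2-\tfrac18\|h\zeta\|^2\Big)_+.$$
*Then $\mathrm P(Z_0>t)\le Cs^2/t^2$ for all $t>0$.*

*Proof.* Since $\|c\|\|h\zeta\|\le2\|c\|^2+\|h\zeta\|^2/8$, vectors with $\|c\|<t/2$ contribute at most $t^2/2$ to the supremum.

Divide the remaining vectors into the classes
$$a_l\le\|c\|^2<a_{l+1},\qquad a_l:=(1+\epsilon^2)^lt^2/4,\quad l\ge0.$$
Choose $c^{(l)}$ in each non-empty class, and let $W_l$ be given by Lemma 1 for $c^{(l)}/\|c^{(l)}\|$. The probability that $W_l>\epsilon\sqrt{a_l}$ for some $l$ is at most $\sum_lCs^2/(\epsilon^2a_l)\le C's^2/t^2$.

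Outside this event, let $c$ belong to class $l$. Since $\mathcal C$ is ordered, $\|c-c^{(l)}\|\le\epsilon\|c\|$, and so $\|c^{(l)}\|\le2\|c\|$. Thus
$$|\langle c,h\zeta\rangle|\le\epsilon\|c\|\|h\zeta\|+2\|c\|\big(\epsilon\|h\zeta\|+\epsilon\|c\|\big)\le\tfrac18\big(\|c\|^2+\|h\zeta\|^2\big).$$
Such vectors contribute nothing to the supremum, so $Z_0\le t$. $\square$

LEMMA 3. *Under the assumptions of Theorem 1, for each $k$ there is a random variable $Z\ge0$ such that*
$$\|P_kh_\alpha\zeta^1\|+\|P_kh_\alpha\zeta^2\|\le2L_\alpha+Z\quad\text{for all }\alpha\in\mathcal A,$$
*and $\mathrm P(Z>t)\le Ct_k^2/t^2$ for all $t>0$. In particular, $\mathbb EZ\le C't_k$. The constants are absolute under (a) and depend only on $C_R$ under (b).*

*Proof.* Write $P_k(\hat f_\alpha-f)=x_0+x_1+x_2$, where $x_0:=(h_\alpha-1)P_kf$ and $x_p:=P_kh_\alpha\zeta^p$. We claim that for $0\le i<j\le2$ there are variables $Z_{ij}\ge0$, not depending on $\alpha$, with
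$$|\langle x_i,x_j\rangle|\le\tfrac18(\|x_i\|^2+\|x_j\|^2)+Z_{ij}^2,\qquad\mathrm P(Z_{ij}>t)\le Ct_k^2/t^2.$$

Under (a), apply Lemma 2 with $\zeta=P_k\zeta^j$, $s=s_k$, and the ordered set traced by $x_i$ as $\alpha$ varies. For $(i,j)=(1,2)$ this is done conditionally on $\zeta^1$, which is independent of $\zeta^2$.

Under (b), let $U_\alpha:=\langle x_i/\|x_i\|,x_j\rangle$, with $U_\alpha:=0$ if $x_i=0$. Independence gives $\mathbb EU_\alpha^2\le C_R^2s_k^2$. Also $|\langle x_i,x_j\rangle|\le\|x_i\|^2/8+2U_\alpha^2$. We may therefore take $Z_{ij}^2:=2\sum_\alpha U_\alpha^2$, whose mean is at most $2C_R^2Js_k^2\le C_R^2t_k^2$.

With $S:=\sum_i\|x_i\|^2$, the claim yields
$$L_\alpha^2\ge\|x_0+x_1+x_2\|^2\ge S/2-2\sum_{i<j}Z_{ij}^2.$$
Hence $(\|x_1\|+\|x_2\|)^2\le2S\le4L_\alpha^2+Z^2$, where $Z^2:=8\sum_{i<j}Z_{ij}^2$. $\square$

The last lemma is deterministic and holds for every tuning.

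LEMMA 4. *Let $\|f\|^2\le n$ and $m\le m_n$.*

1. *$\|\tilde f_m\|\le\sqrt n$. If $d_m\le t_m$, then $\|Q_m(\tilde f-f)\|\le\|Q_mf\|$.*
2. *For $x,y\in\mathcal N_m^p$, $\ |\langle x-y,\tilde f-f\rangle|\le2\max\{t_m,d_m\}\|x-y\|$.*
3. *$\mathcal R\le2\|\tilde f-f\|+n^{-1/2}$.*
4. *Let $1\le k\le m_n$, and suppose that $d_m\le t_m$ for all $k<m\le m_n$. For $\alpha\in\mathcal A$ put $\Delta^p:=(h_{\hat\alpha}-h_\alpha)z^p$. Then*
$$L_{\hat\alpha}^2-L_\alpha^2\le2\beta_k(L_{\hat\alpha}+L_\alpha)+\sum_{p=1}^2\sum_{m\le k}\langle Q_m\Delta^p,\tilde f-f\rangle+\frac1n, \tag{14}$$
$$\|P_k\Delta^p\|\le L_{\hat\alpha}+L_\alpha+\|P_k(h_{\hat\alpha}-h_\alpha)(\zeta^1-\zeta^2)\|. \tag{15}$$

*Proof.* The vector $\tilde f_m$ is the projection of $0$ onto a closed convex set that meets the ball of radius $\sqrt n$. If $d_m\le t_m$, this set contains $Q_mf$. Projections onto convex sets are non-expansive, which proves statement 1.

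For $e\in\mathcal T_m^p$, the median in (5) equals $\langle e,w\rangle$ minus a number that does not depend on $w$. Hence $|\langle e,\tilde f-f\rangle|\le\tilde t_m+d_m$. Since $\|Q_mf\|\le\sqrt n$, we have $\tilde t_m\le\max\{t_m,d_m\}$. This proves statement 2.

Statement 3 follows from (7) and the triangle inequality.

For statement 4, let $\Delta:=\hat f_{\hat\alpha}-\hat f_\alpha=(\Delta^1+\Delta^2)/2$, so that $\|\Delta\|\le L_{\hat\alpha}+L_\alpha$. Expanding the squares in (7) gives
$$L_{\hat\alpha}^2-L_\alpha^2\le2\langle\Delta,\tilde f-f\rangle+1/n.$$
By statement 1, and because $Q_m\tilde f=0$ for $m>m_n$, we have $\|(Id-P_k)(\tilde f-f)\|\le\beta_k$. This gives (14). Finally, (15) follows from $z^p-z=\pm(\zeta^1-\zeta^2)$. $\square$

We shall use the following implication for non-negative numbers:
$$x^2-y^2\le A_1(x+y)+A_2\ \Longrightarrow\ x-y\le A_1+\sqrt{A_2}. \tag{16}$$
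Indeed, if the conclusion fails, then both factors of $(x+y)(x-y-A_1)$ exceed $\sqrt{A_2}$.

### 7.1. Proof of Theorem 1

We show that, for each $1\le k\le m_n$,
$$\mathbb E\mathcal R^2\le C(\beta_k^2+t_k^2). \tag{17}$$
Larger $k$ are then covered too: since $t_{m_n}\ge8\sqrt n\ge\beta_{m_n}$, we have $\beta_{m_n}^2+t_{m_n}^2\le t_k^2$ for $k>m_n$. As $J\le19\log n$, this gives (11).

Note that $t_k^2\ge256/n$. By Lemma 4, always $\mathcal R\le5\sqrt{m_nn}$. This settles $n<400$, so let $n\ge400$.

*The exceptional events.* Let $\Omega:=\{d_m\le t_m\text{ for all }m\le m_n\}$. Condition on half $p$ and fix $e\in\mathcal T_m^p$. By (13), the $J$ variables $\langle e,f-z^{3-p,j}\rangle$ are independent and centred, with variance at most $t_m^2/32$. If their median exceeds $t_m$ in modulus, then so do more than half of them. By Chebyshev's inequality, this has probability at most
$$2^J32^{-J/2}=8^{-J/2}\le e^{-J}\le n^{-16}.$$
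Since $\#\mathcal T_m^p\le n^{12}$, we obtain $\mathrm P(\Omega^c)\le2m_nn^{-4}$. Using $m_n\le n$,
$$\mathbb E\mathcal R^2I(\Omega^c)\le50m_n^2n^{-3}\le t_k^2.$$

On $\Omega$, Lemma 4 gives $\|\tilde f-f\|\le\|f\|\le\sqrt n$, and hence $\mathcal R\le3\sqrt n$. With $Z$ from Lemma 3,
$$\mathbb E\mathcal R^2I(\Omega,\ Z>\sqrt n)\le9n\,\mathrm P(Z>\sqrt n)\le Ct_k^2.$$

*The main event.* Work on $\Omega\cap\{Z\le\sqrt n\}$. Since $\infty\in\mathcal A$, we have $L_*\le\|f\|$, so $L_{\hat\alpha}\le4\sqrt n$. Take any $\alpha\in\mathcal A$ with $L_\alpha\le L_{\hat\alpha}$.

For $m\le k$, both $Q_mh_\alpha z^p$ and $Q_mh_{\hat\alpha}z^p$ lie within $n^{-2}$ of $\mathcal N_m^p$. This is trivial if $\#\mathcal A\le16\log n$. Otherwise the filter is monotone. Then $z^p=f+2\zeta^p$ and Lemma 3 bound the norm of each of these vectors by
$$\|f\|+2(2L_{\hat\alpha}+Z)\le19\sqrt n<n.$$
So $\mathcal N_m^p$ contains a vector whose squared norm differs from the given one by less than $n^{-4}$. Both vectors belong to one ordered set, so their distance is less than $n^{-2}$.

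Statements 1 and 2 of Lemma 4 now give
$$|\langle Q_m\Delta^p,\tilde f-f\rangle|\le2t_m\big(\|Q_m\Delta^p\|+2n^{-2}\big)+2n^{-2}\|Q_mf\|.$$
We sum over $m\le k$, using $\sum_{m\le k}t_m^2\le\frac43t_k^2$ and $\sum_{m\le k}t_m\le2t_k$:
$$\sum_{m\le k}|\langle Q_m\Delta^p,\tilde f-f\rangle|\le3t_k\|P_k\Delta^p\|+8n^{-2}t_k+2n^{-2}\sqrt{kn}\le3t_k\|P_k\Delta^p\|+t_k^2.$$

Lemma 3 holds simultaneously for all parameters, hence also for $\hat\alpha$. Together with (15), it gives
$$\|P_k\Delta^p\|\le3(L_{\hat\alpha}+L_\alpha)+2Z.$$
Substituting into (14),
$$L_{\hat\alpha}^2-L_\alpha^2\le(2\beta_k+18t_k)(L_{\hat\alpha}+L_\alpha)+12t_kZ+3t_k^2.$$
Apply (16) and take the supremum over the admitted $\alpha$:
$$\mathcal R\le2\beta_k+18t_k+(12t_kZ+3t_k^2)^{1/2}.$$
The square of this bound involves only the first power of $Z$, and $\mathbb EZ\le Ct_k$. This proves (17).

*Proof of (12).* Under (2), $\beta_m\le\rho2^{-m\nu}$. Put $\delta^2:=M\log n/n$, and let $m\ge1$ be minimal with $\rho2^{-m\nu}\le2^{(1+\theta)m}\delta$. Then $\omega_n^2\le2\cdot4^{(1+\theta)m}\delta^2$. Either $m=1$, or $2^{m-1}<(\rho/\delta)^{1/(\nu+1+\theta)}$ by minimality. The two cases give the two terms in (12). $\square$

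### 7.2. Proof of Theorem 2

The estimators belong to $L^2$ almost surely by (9) or (10). In parts (i) and (ii), Assumption 1 with $M=\log n$ and the bound $\|f\|^2\le n$ hold for all large $n$. In (i), they do so uniformly over the class.

(i) Choose $\alpha\in\mathcal G_n$ of order $n^{-2b/(2b\nu+2b+1)}$ in (10). This gives $\mathbb EL_*^2=O(r_n)$. By Theorem 1,
$$\mathbb E\mathcal R^2=O\big((\log^2n/n)^{\nu/(\nu+1)}\big)=o(r_n).$$
The assertion follows from
$$0\le\mathbb EL_{\hat\alpha}^2-\mathbb EL_*^2\le2(\mathbb EL_*^2\,\mathbb E\mathcal R^2)^{1/2}+\mathbb E\mathcal R^2.$$

(ii) Choose $\alpha\in\mathcal G_n$ of order $n^{-1/(\nu+2)}$ in (9). Then $\mathbb EL_*^2\to0$ for every $f$, and $\mathbb EL_*^2=O(n^{-\nu/(\nu+2)})$ under (2). Also $\omega_n\to0$, because $\limsup_n\omega_n\le\beta_m$ for every $m$. Both claims follow from Theorem 1 with $\theta=1$.

(iii) The bounds on $L_*$ from (ii) remain valid. Here $t_m=8\cdot4^m/\sqrt n$. Put $\xi_i^p:=\sqrt n\,\sigma_i^2(z_i^p-f_i)$. Then
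$$\mathbb E(\xi_i^p)^2=2\sigma_i^2\int u_i^2g\,\mathrm d\mu_Y,$$
which is summable in $i$ and does not depend on $n$. Thus $X_n:=\max_p\|\xi^p\|=\mathcal O_P(1)$. Since $J=1$,
$$d_m\le4^mn^{-1/2}\max_p\|Q_m\xi^p\|.$$

Choose $k$ with $2^k\asymp n^{1/(2\nu+4)}$. As $k\to\infty$, we have $\mathbb E\|(Id-P_k)\xi^p\|^2\to0$. With probability tending to one, therefore, $d_m\le t_m$ for all $k<m\le m_n$.

Let $y_n:=(8+X_n)4^k/\sqrt n$. Then $\max\{t_m,d_m\}\le4^{m-k}y_n$ and $\|P_k(\zeta^1-\zeta^2)\|\le y_n$. Since $\mathcal A=\mathcal G_n$, every vector $Q_mh_\alpha z^p$ belongs to $\mathcal N_m^p$. On the above event, statements 2 and 4 of Lemma 4 give
$$L_{\hat\alpha}^2-L_\alpha^2\le(2\beta_k+6y_n)(L_{\hat\alpha}+L_\alpha)+12C_Ry_n^2+1/n.$$
By (16), $\mathcal R=\mathcal O_P(\beta_k+n^{-\nu/(2\nu+4)})$. It remains to note that $\beta_k\to0$ for every $f$, and that $\beta_k=O(n^{-\nu/(2\nu+4)})$ under (2). $\square$

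### 7.3. Proof of Theorem 3

We embed an exponentially ill-posed problem in the given spectrum and use a two-point argument of the constrained-risk type [1]. A logarithmic price of adaptation for the ordinary risk is familiar in such problems [22]. Here the sample-wise oracle also has to be controlled under the change of measure.

*The operator.* Put $i_0:=1$, and let $i_{l+1}$ be the first index $i$ with $\sigma_i\le\sigma_{i_l}/2$. The numbers $\tau_l:=\sigma_{i_l}$ satisfy $c\le\tau_{l+1}/\tau_l\le1/2$ for some $c>0$.

Let $\mathcal X=\mathcal Y$ be the disjoint union of $[0,1]$, with Lebesgue measure, and $\mathbb N\setminus\{i_l:l\ge0\}$, with counting measure. Let $w_0=1,w_1,\dots$ be the Walsh basis of $L^2[0,1]$, whose elements take the values $\pm1$. Define
$$K(x,y):=\sum_{l\ge0}\tau_lw_l(x)w_l(y)\quad\text{on }[0,1]^2,$$
with $K(i,i):=\sigma_i$ on the atoms and $K:=0$ elsewhere. The kernel is non-negative because $\sum_{l\ge1}\tau_l\le\tau_0$. The operator is injective and has the prescribed singular values. Each $K(\cdot,y)$ is square-integrable, so bounded filters give estimators in $L^2$.

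*The two hypotheses.* For part (i), put $\nu':=\nu$. Fix $A>0$ with
$$A\le\tfrac12,\qquad A\le\tfrac12\rho\sigma_1^{\nu'},\qquad A\sigma_1^{-\nu}C_\nu(32C_F)^{\nu/2}\le\rho/32.$$
For $\Lambda\in[1,\log n]$, let $l$ be the first index with $n\rho^2\tau_l^{2\nu+2}/4\le A\sigma_1\Lambda$. Set
$$a:=\rho\tau_l^\nu/2,\qquad f_0:=Aw_0,\qquad f_1:=f_0+aw_l.$$

The following statements hold for large $n$, with constants that do not depend on $n$ or $\Lambda$. We have $l\ge1$, $a\le A$, and
$$na^2\tau_l^2\asymp\Lambda,\qquad a^2\asymp(\Lambda/n)^{\nu/(\nu+1)}.$$
Both $f_0$ and $f_1$ are non-negative and lie in $\mathcal F_{\nu,\rho}(1)$, and $f_0\in\mathcal F_{\nu',\rho}(1)$. The likelihood ratio of the two Poisson processes satisfies
$$\mathbb E_0\Big(\frac{\mathrm d\mathrm P_1}{\mathrm d\mathrm P_0}\Big)^2=\exp\Big(n\int_0^1\frac{(\mathcal Kf_1-\mathcal Kf_0)^2}{\mathcal Kf_0}\Big)=\exp\Big(\frac{na^2\tau_l^2}{A\sigma_1}\Big)\le e^\Lambda. \tag{18}$$

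*Both oracle errors are small under $\mathrm P_1$.* Write $L_*(f_j):=\inf_{\alpha\in\mathcal A}\|\hat f_\alpha-f_j\|$. Under $\mathrm P_1$ no point falls on an atom. By the geometric decay of $(\tau_r)$,
$$\mathbb E_1\|\hat f_\alpha-h_\alpha f_1\|^2\le\frac1n\sum_{r\ge0}\min\Big\{\frac{C_R^2}{\tau_r^2},\frac{C_F^2\tau_r^2}{\alpha^2}\Big\}\le\frac C{n\alpha}.$$
Taking $\alpha\in\mathcal G_n$ of order $n^{-1/(\nu+1)}$ gives
$$\mathbb E_1L_*(f_1)^2\le Cn^{-\nu/(\nu+1)}\le Ca^2\Lambda^{-\nu/(\nu+1)}.$$

Next take $\alpha\in\mathcal G_n$ with $16C_F\tau_l^2\le\alpha<32C_F\tau_l^2$. Then $\|h_\alpha w_l\|\le1/16$, and the choice of $A$ gives $\|(1-h_\alpha)f_0\|\le a/16$. Hence
$$L_*(f_0)\le a/8+\|\hat f_\alpha-h_\alpha f_1\|,$$
and the last term has second moment at most $Ca^2/\Lambda$ under $\mathrm P_1$. By Markov's inequality, there is a constant $\Lambda_0\ge1$ such that, for $\Lambda\ge\Lambda_0$,
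$$\mathrm P_1\big(L_*(f_0)+L_*(f_1)\le a/2\big)\ge1/2.$$

*Conclusion.* Let $U_j:=(\|\bar f_n-f_j\|-L_*(f_j))_+$. On the last event $U_0+U_1\ge a/2$, because $\|f_1-f_0\|=a$. By (18) and the Cauchy–Schwarz inequality,
$$a/4\le\mathbb E_1U_0+\mathbb E_1U_1\le(e^\Lambda\mathbb E_0U_0^2)^{1/2}+(\mathbb E_1U_1^2)^{1/2}.$$
Consequently, for some $c'>0$ and all $\Lambda\in[\Lambda_0,\log n]$,
$$e^\Lambda\mathcal E_n(\nu')+\mathcal E_n(\nu)\ge c'(\Lambda/n)^{\nu/(\nu+1)}.$$
Part (i) follows with $\Lambda=\Lambda_0$. For part (ii), take $\Lambda=\min\{1,\kappa-\nu/(\nu+1)\}\log n$. The first term on the left is then $O(n^{-\nu/(\nu+1)})$, which is negligible compared with the right-hand side. $\square$

## References

[1] BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* **24** 2524–2535.

[2] CAVALIER, L., GOLUBEV, G. K., PICARD, D. and TSYBAKOV, A. B. (2002). Oracle inequalities for inverse problems. *The Annals of Statistics* **30** 843–874.

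[3] ĆMIEL, B., SZKUTNIK, Z. and WOJDYŁA, J. (2018). Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative. *Electronic Journal of Statistics* **12** 194–223.

[4] ENGL, H. W., HANKE, M. and NEUBAUER, A. (1996). *Regularization of Inverse Problems*. Kluwer, Dordrecht.

[5] GOLDENSHLUGER, A. (2009). A universal procedure for aggregating estimators. *The Annals of Statistics* **37** 542–568.

[6] GOLUBEV, Y. (2010). On universal oracle inequalities related to high-dimensional linear models. *The Annals of Statistics* **38** 2751–2780.

[7] GRASMAIR, M., HALTMEIER, M. and SCHERZER, O. (2011). The residual method for regularizing ill-posed problems. *Applied Mathematics and Computation* **218** 2693–2710.

[8] HOHAGE, T. and WERNER, F. (2016). Inverse problems with Poisson data: statistical regularization theory, applications and algorithms. *Inverse Problems* **32** 093001.

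[9] JAHN, T. (2021). A modified discrepancy principle to attain optimal convergence rates under unknown noise. arXiv:2103.03545.

[10] JAHN, T. (2022). A probabilistic oracle inequality and quantification of uncertainty of a modified discrepancy principle for statistical inverse problems. arXiv:2202.12596.

[11] KNEIP, A. (1994). Ordered linear smoothers. *The Annals of Statistics* **22** 835–866.

[12] KROLL, M. (2019). Nonparametric intensity estimation from noisy observations of a Poisson process under unknown error distribution. *Metrika* **82** 961–990.

[13] KWON, J., LECUÉ, G. and LERASLE, M. (2018). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. arXiv:1812.02435.

[14] LACOUR, C., MASSART, P. and RIVOIRARD, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhya A* **79** 298–335.

[15] LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

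[16] LI, H. and WERNER, F. (2024). Adaptive minimax optimality in statistical inverse problems via SOLIT—Sharp Optimal Lepskiĭ-Inspired Tuning. *Inverse Problems* **40** 025005.

[17] LUGOSI, G. and MENDELSON, S. (2019). Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields* **175** 957–973.

[18] MIKA, G. and SZKUTNIK, Z. (2021). Towards adaptivity via a new discrepancy principle for Poisson inverse problems. *Electronic Journal of Statistics* **15** 2029–2059.

[19] NGUYEN, M. and MÜCKE, N. (2026). A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017.

[20] SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics* **14** 1139–1151.

[21] SZKUTNIK, Z. Weighted discrepancy principle and optimal adaptivity in Poisson inverse problems. *Journal of Nonparametric Statistics*. (Bibliographic details not verified.)

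[22] TSYBAKOV, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *Comptes Rendus de l'Académie des Sciences, Série I* **330** 835–840.
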